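# Tight Adaptivity Bounds for Slate GLM Bandits under Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Midigeshi and Sinha (2026) study slate GLM bandits with $N$ slots and $d$-dimensional items. For adversarial item sets they use $O(Nd\log T)$ parameter updates, under a diversity assumption with parameter $\rho$. We determine how many updates this assumption requires. Let $Q=1/(\rho Nd)$, and take independent slots, logistic rewards and parameter norm at most $\sqrt N$. Up to a factor $O(\log Q)$, the minimax regret with $M\gtrsim\log\log T$ batches is
$$Nd\sqrt T\,\Big(1+\min\big\{\sqrt{Q/M},\ \sqrt{dQ}/M\big\}\Big).$$
Adaptive update times do not help until $M$ reaches $Nd/2$. Optimal regret therefore takes $\min\{Q,\sqrt{dQ},Nd\}$ updates, up to powers of $\log Q$ and an additive $\log\log T$. If the slots may be dependent, nearly $Nd\log T$ updates remain necessary. For large parameter norms, diversity does not remove the non-linearity parameter $\kappa$: the number of batches grows as $\kappa^{1/\sqrt{2N}}$, and this exponent is exact.

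## 1 Introduction

In a slate bandit, a learner fills each of $N$ slots with an item and receives one reward for the whole slate. Collecting rewards and refitting a model can be expensive, so one wants to do it rarely. In the **batched** setting the refitting times are fixed in advance. In the **rarely-switching** setting they are chosen online.

Goyal, Midigeshi and Sinha [1] study both settings with generalized linear (GLM) rewards. They assume that the items selected in each slot are *diverse*, meaning centered with second moment at least $\rho I$. For adversarial item sets, they state a regret bound of $\tilde O(Nd\sqrt T)$ for `RS-SlateGLinCB`, which makes $O(Nd\log T)$ updates. They compare this count with a lower bound of Ruan, Yang and Zhou [3].

That lower bound is proved without diversity. Diversity supplies information in every direction at no cost, so it might make most updates unnecessary. We determine how many it saves.

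### 1.1 Our Contributions

First, in Section 3, we construct hard instances on which the assumption of [1] holds exactly, whatever the learner does.

Next, in Section 4, we give a slot-wise, polynomial-time algorithm that matches the resulting lower bound. The table shows the number of updates necessary and sufficient for regret $O(Nd\sqrt T\log Q)$. It assumes independent slots, logistic rewards and parameter norm at most $\sqrt N$. Entries hold up to powers of $\log Q$ and an additive $\lceil\log_2\log_2T\rceil$.

| $Q=1/(\rho Nd)$ | Batched | Rarely-switching |
|---|---|---|
| $2\le Q\le d$ | $Q$ | $Q$ |
| $d\le Q\le N^2d$ | $\sqrt{dQ}$ | $\sqrt{dQ}$ |
| $Q\ge N^2d$ | $\sqrt{dQ}$ | $Nd$ |

Independence is essential. Without it, nearly $Nd\log T$ updates are necessary even at $Q=2$.

Finally, in Section 5, we allow large parameter norms. Diversity then guarantees Fisher information of only about $\rho\,\kappa^{-\sqrt{2/N}}$ per round. A $\kappa$-free regret bound takes $\kappa^{1/\sqrt{2N}}$ batches, up to polynomial factors in the other parameters.

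### 1.2 Related Work

**Slate Bandits:** Goyal and Sinha [2] give fully adaptive algorithms for independent slots, assuming second moment at least $\rho\kappa I$. The paper [1] drops the factor $\kappa$ and limits adaptivity.

**Limited Adaptivity:** Determinant doubling is due to Abbasi-Yadkori et al. [4]. For one slot without diversity, $\Omega(d\log T/\log(d\log T))$ policy switches are necessary [3]. In that setting, Han et al. [5] bound the cost of $M$ batches between $\min\{T/\sqrt M,T\sqrt d/M\}$ and $\tilde O(dT/M)$. For i.i.d. contexts, $O(\log\log T)$ batches suffice [3, 5, 6, 7]. Our instances use the fresh coordinates of [5], the geometric scales of [3], and the adaptive-grid argument of Gao et al. [8].

**Diversity:** Greedy learning under diverse or smoothed contexts is studied in [9, 10, 11], and batched learning under diverse stochastic contexts in [5, 12]. We know of no earlier matching bounds on adaptivity as a function of the diversity level, even for one slot.

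**Algorithmic Tools:** Our selection rule is a squared-bonus version of the dueling rule of Di et al. [13]. Our estimator uses action centering from semiparametric bandits [14, 15]. Using one slope per round follows the scaling slate of [1].

## 2 Notations and Problem Setup

We write $x^i$ for the $i$-th block of $x\in\mathbb R^{Nd}$, and $\|x\|_A^2=x^\top Ax$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1 Contextual Slate GLM Bandits

In round $t\in[T]$, an adaptive environment offers finite sets $\mathcal X_t^1,\dots,\mathcal X_t^N\subset\mathbb R^d$ of items with norm at most $N^{-1/2}$. The learner picks $x_t\in\prod_i\mathcal X_t^i$.

The reward $r_t\in[0,1]$ follows a GLM with mean $\mu(x_t^\top\theta)$ and variance $\dot\mu(x_t^\top\theta)$, where $\|\theta\|\le S$ and $S\ge1$. Thus $0<\dot\mu\le1/4$ and $|\ddot\mu|\le\dot\mu$. Rewards in $[0,R]$ reduce to this case by rescaling. With $x_{t,\star}$ the best slate, the regret is
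$$R(T)=\mathbb E\sum_{t\le T}\big(\mu(x_{t,\star}^\top\theta)-\mu(x_t^\top\theta)\big).$$

We set $\kappa=\max_{|z|\le S}1/\dot\mu(z)$, which is the parameter of [1] whenever some slate has unit norm. For logistic rewards, $e^S\le\kappa\le4e^S$.

### 2.2 Limited Adaptivity

At the end of any round the learner may *update*, that is, read all rewards so far. Each of its decisions is a randomized function of the *visible history*: item sets, slates, update times and rewards already read. It is *batched* if its update times are fixed in advance.

As in [5, 7] and in `RS-SlateGLinCB`, reward-free statistics may change between updates. Our algorithm uses this freedom. Our lower bounds also cover the stricter batched model of [1], which forbids it.

### 2.3 Diversity Assumptions

Let $\mathcal F_t$ be the full history through the end of round $t$. We use three conditions, each required in every round.

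- **(D)** For all $i$, $\ \mathbb E[x_t^i\mid\mathcal F_{t-1}]=0$ and $\mathbb E[x_t^i{x_t^i}^\top\mid\mathcal F_{t-1}]\succeq\rho I$.
- **(I)** Given $\mathcal F_{t-1}$, the sets $\mathcal X^1_t,\dots,\mathcal X^N_t$ are independent.
- **(F)** $\mathbb E[\dot\mu(x_t^\top\theta)x_tx_t^\top\mid\mathcal F_{t-1}]\succeq\phi I$.

Condition (D) is Assumption 2.1 of [1], stated for the full history. It implies their version by the tower property. Condition (I) is assumed in [2]. Some such condition is also implicit in Appendix C.4 of [1], which treats products across slots as martingale differences. Condition (F) is all that our algorithm needs.

Define
$$Q=\frac1{\rho Nd},\qquad Q_\phi=\frac1{\phi Nd},\qquad \psi(M)=\min\Big\{\frac1{\sqrt M},\frac{\sqrt d}M\Big\},\qquad L_T=\lceil\log_2\log_2T\rceil .$$
Taking traces gives $Q\ge1$ and $Q_\phi\ge4$.

## 3 Lower Bounds

Throughout this section, rewards are logistic, $Q\ge2$ and $M\ge1$.

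### 3.1 Description of the Instances

Condition (D) constrains the *selected* items, so the environment must enforce it against an arbitrary learner. For each round and slot, we fix in advance a *menu*: a finite set of items, symmetric about zero. The slot then offers one of three types of set.

1. **Noise**, with probability $1/2$: the single item $\sqrt{2\rho}\,\sigma$, where $\sigma$ is uniform on $\{\pm1\}^d$.
2. **Choice**, with probability $1/4$: the menu.
3. **Mirror**, with probability $1/4$: a single item drawn from a distribution $q^i$ on the menu.

In the *independent* version, the slots draw independently. In the *coupled* version, they share the type and $\sigma$. Lemma A.1 chooses the $q^i$ so that mirror items cancel the learner's choices and (D) holds.

Noise items reveal a coordinate of $\theta$ only to accuracy $(\rho T)^{-1/2}$. We hide signs at this scale and test them in successive stages. In a stage without an update, the learner has to guess.

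### 3.2 Regret Lower Bounds

**Theorem 3.1.** *Let $T\ge Q(Nd)^2$. For every learner with at most $M$ updates, each bound below holds on some instance with $\|\theta\|\le1$ that satisfies (D) and (I).*

*(a) $R(T)\ge cNd\sqrt T$. If the learner is batched or $2M\le Nd$, then*
$$R(T)\ge cNd\sqrt T\,\big(1+\sqrt Q\,\psi(M)\big).$$

*(b) If $Nd\le2M\le T/2$, then $R(T)\ge cM^{-1}\sqrt T\,Q^{Nd/(8M)}$.*

*(c) If $M+1\le\sqrt T$, then $R(T)\ge cM^{-3}N^{-1/2}\,T^{1/2+2^{-M-2}}$.*

**Theorem 3.2.** *Let $2\le N\le T$, $N'=\lfloor N/2\rfloor$ and $M\le T/4$. For every learner with at most $M$ updates, each bound below holds on some instance with $\|\theta\|\le1$ that satisfies (D).*

*(a) If the learner is batched or $2M\le N'd$, then $R(T)\ge cT\psi(M)$.*

*(b) If $2M\ge N'd$, then $R(T)\ge cM^{-1}\sqrt T\,(T/N)^{N'd/(8M)}$.*

### 3.3 Additional Remarks

**Remark 3.1 (Dependent slots).** Suppose a learner guarantees regret $ANd\sqrt T$ under (D) alone, where $N\ge2$, $A\ge1$ and $T\ge CA^2(Nd)^4$. Theorem 3.2(a) forces $2M>N'd$, and part (b) then gives
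$$M\ge \frac{c\,Nd\log T}{\log(ANd\log T)}.$$
A batched learner needs $M\ge c\sqrt T/(AN\sqrt d)$. So under the assumption exactly as stated in [1], their update count cannot be substantially reduced.

## 4 `Pair-SlateGLinCB`

### 4.1 Algorithmic Description

The algorithm knows $T$, $S$ and $\phi$. Let $\bar\theta_\tau$ be a maximum likelihood estimate over the ball of radius $S$, computed from rounds $1,\dots,\tau$. Ties between items are broken by a fixed rule within each slot.

**Warm-up:** Given a length $T'$, set
$$t_k=\big\lceil\max\{T^{1/3},\,T'2^{1-k-2^k}\}\big\rceil,\qquad k=0,\dots,L_T.$$
Update after rounds $t_{L_T},\dots,t_1$. Through round $t_0=T'$, play greedily for the latest estimate, which is initially $0$.

**Epochs:** An epoch covers rounds $\tau+1,\dots,\tau+n$. It starts with an update and sets
$$\hat\theta=\bar\theta=\bar\theta_\tau,\qquad \varepsilon=\tau^{-2/5},\qquad V^i=\phi\tau I_d.$$
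In each round $t$ it does the following.

1. In each slot, discard every item $z$ with $z^\top\bar\theta^i<\max_{y\in\mathcal X_t^i}y^\top\bar\theta^i-2\varepsilon/\sqrt N$.
2. Among the remaining items, choose $u$ and $v$, possibly equal, to maximize
$$(u+v)^\top\hat\theta^i+\sqrt n\,\|u-v\|^2_{(V^i)^{-1}}.$$
3. Put $\bar x_t^i=(u+v)/2$ and $g_t^i=(u-v)/2$. Play $x_t^i=\bar x_t^i+\xi_t^ig_t^i$, where the $\xi_t^i$ are independent uniform signs.
4. Put $w_t=\dot\mu(\bar x_t^\top\bar\theta)$ and add $w_tg_t^i{g_t^i}^\top$ to each $V^i$.
5. If an update is due, set
$$\hat\theta^i=\bar\theta^i+(V^i)^{-1}\sum_{\tau<t'\le t}\xi_{t'}^ig_{t'}^i\big(r_{t'}-\mu(x_{t'}^\top\bar\theta)\big)\quad\text{for all } i.$$

**Batched Schedule:** Given an integer $m\ge1$, replace it by the largest power of two not exceeding $\min\{m,Q_\phi\}$. Take $T'=\lceil T/m^2\rceil$. For $j=2\log_2m,\dots,1$, run an epoch on the rounds in $(\lceil T2^{-j}\rceil,\lceil T2^{1-j}\rceil]$. Within it, update every $\lceil n/k_j\rceil$ rounds, where $k_j=\lceil m2^{-j/4}\rceil$.

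**Rarely-Switching Schedule:** Take $T'=\lceil T/Q_\phi\rceil$ and run one epoch on the remaining rounds. Update whenever some $\det V^i$ has more than doubled since the last update.

With $K$ items per slot, a round without an update takes $O(NK^2d^2)$ time.

### 4.2 Guarantees and Remarks for `Pair-SlateGLinCB`

**Theorem 4.1.** *Assume (F), let $\ell=\log Q_\phi$, and let $T\ge(CNdS\kappa/\phi)^C$.*

*(a) The batched schedule makes at most $L_T+7m$ updates, and*
$$R(T)\le CNd\,\ell\sqrt T\,\big(1+\sqrt{Q_\phi}\,\psi(m)\big).$$

*(b) The rarely-switching schedule makes at most $L_T+4Nd\ell$ updates, and $R(T)\le CNd\,\ell\sqrt T$.*

The algorithm acts separately in each slot, so under (I) its selected items are conditionally independent. The next lemma then supplies (F).

**Lemma 4.1.** *Let $s=S/\sqrt N$. If (D) holds and $x_t^1,\dots,x_t^N$ are independent given $\mathcal F_{t-1}$, then (F) holds with*
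$$\phi=\frac{\dot\mu(0)\,\rho}{9(1+s^2)}\,e^{-\sqrt2\,s}.$$

**Corollary 4.1.** *Take logistic rewards, $S\le\sqrt N$, $Q\ge2$, and $T$ as in Theorem 4.1. Evaluate each learner over the instances on which it satisfies (D) and (I). For $M\ge2L_T+14$, the minimax regret of batched learners with $M$ updates lies between*
$$cNd\sqrt T\big(1+\sqrt Q\,\psi(M)\big)\quad\text{and}\quad CNd\sqrt T\big(1+\sqrt Q\,\psi(M)\big)\log Q .$$
*If also $2M\le Nd$, the same holds for rarely-switching learners.*

*Proof.* Lemma 4.1 gives $Q\le Q_\phi\le300Q$. Apply Theorem 3.1(a), and Theorem 4.1(a) with $m=\lfloor M/14\rfloor$. ∎

The table in Section 1.1 follows by solving $\sqrt Q\,\psi(M)\lesssim\log Q$ and using Theorem 4.1(b). For constant $Q$ the regret is $\Theta(Nd\sqrt T)$, with no logarithmic factor. For fixed $N$, $d$ and $Q$, Theorem 3.1(c) shows that regret $O(\sqrt T)$ needs $(1-o(1))L_T$ updates.

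**Remark 4.1 (The zero-mean condition).** The trade-off does not depend on this restrictive part of (D). Suppose we require only $\operatorname{Cov}(x_t^i\mid\mathcal F_{t-1})\succeq\rho I$, but for *every* learner. The instances of Theorem 3.1 satisfy this with uniform $q^i$, which makes them oblivious. Under (I), our algorithm satisfies (F) with $\phi=\rho/\kappa$. Hence Corollary 4.1 also holds in this model for constant $S$.

## 5 Dependence on the Non-Linearity Parameter $\kappa$

For logistic rewards, Lemma 4.1 loses a factor of about $\kappa^{\sqrt{2/N}}$. Two slots suffice to force this loss.

**Theorem 5.1.** *Take logistic rewards, $N,d\ge2$, $Q\ge S\ge5$, $T\ge N\kappa$ and $1\le M\le T/2$. For every batched learner with at most $M$ updates, some instance satisfying (D) and (I) has*
$$R(T)\ge\frac{c\sqrt T}{SM}\,\kappa^{1/\sqrt{2N}}.$$

Conversely, for $T$ as in Theorem 4.1, that theorem and Lemma 4.1 give regret $O(Nd\sqrt T(s+\log Q))$ with
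$$L_T+O\Big(\sqrt{dQ(1+s^2)}\;\kappa^{1/\sqrt{2N}}\Big)$$
batches. So the exponent $1/\sqrt{2N}$ is exact. With adaptive update times, $L_T+O(Nd\log Q+\sqrt N\,dS)$ updates suffice, which is logarithmic in $\kappa$.

**Remark 5.1.** The analysis in [1] derives from (D) that the slope-weighted design matrices grow at rate $\Omega(\rho)$. The last step of their Lemma D.1 requires its parameter $\alpha$ to be at least $1$, but the lemma is applied with $\alpha\le1/\kappa$. The instance of Theorem 5.1 shows that the Fisher information has no such $\kappa$-free growth rate. Lemma 4.1 gives the correct exponent, and it recovers the rate $\Omega(\rho)$ for logistic rewards when $N\ge S^2$.

## 6 Conclusions

With independent slots and moderate parameter norm, diversity reduces the update count from $Nd\log T$ to about $\log\log T+\min\{Q,\sqrt{dQ},Nd\}$, and no further. With dependent slots it saves almost nothing. We leave open the factors of $\log Q$, bounds that scale with the slopes at the optimal slates, and matching upper bounds when the policy is completely frozen within each batch.

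## Appendix A: Analysis of the Lower Bounds

### A.1 Notations

Let $e_{ij}\in\mathbb R^{Nd}$ be the unit vector for coordinate $j$ of slot $i$. We treat both versions together.

- In the independent version, put $N_0=N$, $\rho_0=\rho$ and $v_{ij}=e_{ij}$.
- In the coupled version, put $N_0=\lfloor N/2\rfloor$, $\rho_0=0$ and $v_{ij}=e_{ij}-e_{N_0+i,j}$.

Only slots $i\le N_0$ are used, and every unspecified menu is $\{0\}$. If the menu items of slot $i$ in round $t$ have $j$-th coordinate at most $z/\sqrt N$ in absolute value, then
$$\mathbb E(x_t^\top v_{ij})^2\le\rho_0+z^2/N. \tag{1}$$
In the coupled version this holds because the shared noise cancels.

A *stage* is an interval of rounds. For a round $t$ in a stage, let $A_t^i$ be the event that slot $i$ offers its menu and no earlier round of the stage ended with an update. When the logits lie in $[-1,1]$, the regret of a round is at least $1/6$ of its logit gap.

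### A.2 Proofs of Theorems 3.1 and 3.2

**The bounds involving $\psi(M)$.** Apply Lemma A.3 with one of three layouts.

- If $2M\le d$, use $2M$ stages of length $\lfloor T/2M\rfloor$. Each tests $k=\lfloor d/2M\rfloor$ new coordinates in each of the $N_0$ slots.
- If $d<2M\le N_0d$, use the same stages with $k=1$. List the $N_0d$ coordinates with the slot index varying fastest. Each stage tests the next $\lfloor N_0d/2M\rfloor$ of them, which lie in distinct slots.
- If the learner is batched and $d<2M\le2T/3$, take $3M$ disjoint intervals of length $\lfloor T/3M\rfloor$. At least $d$ contain no update. Use $d$ of these as stages, each testing one new coordinate in each of the $N_0$ slots.

In every case $nP/\sqrt{Nk}\ge cT\sqrt{Nd}\,\psi(M)$. Taking $\Delta=1/(8\sqrt{\rho T})$ in the independent version gives $R(T)\ge cNd\sqrt{QT}\,\psi(M)$. Taking $\Delta=(Nd)^{-1/2}$ in the coupled version gives Theorem 3.2(a).

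The remaining case of Theorem 3.1(a) is $M>T/3$. There $\sqrt Q\,\psi(M)\le\sqrt3$, so the next bound suffices.

**The bound $cNd\sqrt T$.** This is the usual hypercube argument [16, Chapter 24]. In the independent version, let every menu be $\{\pm(Nd)^{-1/2}\}^d$. Let $\theta$ be uniform on $\{\pm\Delta\}^{Nd}$, with $\Delta=\frac18\sqrt{Nd/T}$.

Every coordinate of every item has square at most $1/(Nd)$. By Lemma A.2, flipping one sign of $\theta$ moves the law of the whole history by at most $1/16$ in total variation. So in each round and coordinate, the menu is offered and the wrong sign chosen with average probability at least $\frac12(\frac14-\frac1{16})$. Each such error adds $2\Delta/\sqrt{Nd}$ to the logit gap. Summing gives the bound.

**Part (b) of both theorems.** Put $P=N_0d$ and $L=\lceil2M/P\rceil$. Let $G=Q$ in the independent version and $G=T/N$ in the coupled version. Define $z_l^2=G^{(l-L)/L}$ for $0\le l\le L$.

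Use $B=LP$ stages of length $n=\lfloor T/B\rfloor$. Then $2M\le B\le4M$ and $n\ge T/(8M)$. Test each coordinate in $L$ stages, at scales $z_1,\dots,z_L$ in that order.

Since $N\rho_0\le1/G=z_0^2$, inequality (1) lets us take $J_b=2Tz_{l-1}^2\ge N$ for a stage of scale $z_l$. Lemma A.4 gives
$$R(T)\ge c\,nG^{1/(2L)}/\sqrt T\ge cM^{-1}\sqrt T\,G^{P/(8M)}.$$

**Theorem 3.1(c).** Use $B=M+1$ consecutive stages starting at round $1$, all testing the same coordinate at scale $1$. Stage $b$ has length $n_b=\lfloor T^{1+2^{-B}-2^{-b}}/B\rfloor$. At most $T^{1+2^{-B}-2^{1-b}}$ rounds precede it, so we may take $J_b=NT^{1+2^{-B}-2^{1-b}}$. Then
$$n_b/\sqrt{J_b}\ge T^{1/2+2^{-B-1}}/(2B\sqrt N),$$
and Lemma A.4 applies with $p=1/B$. ∎

### A.3 Proof of Theorem 5.1

Let $\alpha=S/\sqrt2-2$ and $0<\Delta\le1$, and let $e_1,e_2$ be basis vectors of $\mathbb R^d$. Define
$$\theta_\pm^1=(\alpha\pm\Delta)e_1+e_2,\qquad\theta_\pm^2=(\alpha\pm\Delta)e_1,$$
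with all other blocks zero. Then $\|\theta_\pm\|\le\sqrt2(\alpha+1)+1\le S$. Fix a stage of length $\lfloor T/2M\rfloor$ that contains no update.

Outside the stage, each slot independently offers the single item $(h\sigma_1,\sqrt\rho\,\sigma_2,\dots,\sqrt\rho\,\sigma_d)$. Here the signs are uniform and $h^2=1/N-(d-1)\rho\ge\rho$. Conditions (D) and (I) hold, and the slate has unit norm.

If the first signs of slots 1 and 2 differ, the two parameters give the same logit. Otherwise the two logits differ by $4h\Delta$. Since $h\sqrt N\ge1-1/S$, every point between them has absolute value at least
$$2h(\alpha-1)-1\ge\sqrt2s-7.$$
As $\dot\mu(z)\le e^{-|z|}$, each such round contributes at most $8e^7e^{-\sqrt2s}\Delta^2/N$ to the KL divergence. Choose $\Delta=ce^{s/\sqrt2}\sqrt{N/T}$, which is at most $1$. For small $c$, the histories before the stage are within $1/16$ in total variation.

Inside the stage, use the independent version, with the menu of slot 1 equal to
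$$\big\{\pm(e_1-\alpha e_2)/\sqrt{N(1+\alpha^2)}\big\}.$$
With probability $1/8$, slot 1 offers its menu and slot 2 offers $\{0\}$. The two available logits are then $\pm\Delta/\sqrt{N(1+\alpha^2)}$.

No reward from the stage is visible. So, as in Lemma A.2, the error probabilities under $\theta_+$ and $\theta_-$ sum to at least $1/8-1/16$ in each round. One of the two parameters therefore has
$$R(T)\ge\frac{cT}M\cdot\frac{\Delta}{S\sqrt N}\ge\frac{c\sqrt T}{SM}\,e^{S/\sqrt{2N}}.$$
Finally, $e^S\ge\kappa/4$. ∎

### A.4 Supporting Lemmas

**Lemma A.1.** *For every learner, the $q^i$ can be chosen as functions of the visible history, not depending on $\theta$, so that (D) holds.*

*Proof.* Fix the visible history. For $q=(q^1,\dots,q^N)$, let $p^i(q)$ be the law of $-x_t^i$ given that slot $i$ draws the choice type. The map $q\mapsto p(q)$ is polynomial and sends a product of simplices to itself. By Brouwer's theorem it has a fixed point. At that point each $x_t^i$ is symmetric, so it has mean zero.

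The noise type alone contributes $\rho I$ to the second moment. Noise items are admissible because $2\rho d\le1/N$. ∎

**Lemma A.2.** *Let $E$ belong to $\mathcal F_a$. Alternatively, let $E$ be the intersection of $A_t^i$ with a condition on $x_t$, in a stage starting at round $a+1$. Then*
$$|\mathbb P_\theta(E)-\mathbb P_{\theta'}(E)|\le\frac14\Big(\sum_{t'\le a}\mathbb E_\theta\big(x_{t'}^\top(\theta-\theta')\big)^2\Big)^{1/2}.$$

*Proof.* Only the reward kernels depend on $\theta$. The KL divergence between rewards with logits $z$ and $z'$ is at most $(z-z')^2/8$. The chain rule and Pinsker's inequality give the stated bound on total variation over $\mathcal F_a$.

In the second case, along any path in $E$, neither the learner nor the environment has used a reward from after round $a$. Thus $\mathbb P(E\mid\mathcal F_a)$ is the same function under both parameters, and the bound carries over. ∎

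**Lemma A.3.** *Take disjoint stages of length $n$. Suppose they test disjoint, equally large sets of coordinates, $P$ in total, with $k$ coordinates in each slot that a stage uses. The menu of such a slot consists of all vectors with entries $\pm(Nk)^{-1/2}$ on those coordinates and zero elsewhere. Suppose that on every run at most half the stages contain an update. If $\Delta^2Nd\le1$ and $\Delta^2\rho_0T\le1/64$, then some $\theta$ with $\|\theta\|\le1$ has*
$$R(T)\ge c\,nP\Delta/\sqrt{Nk}.$$

*Proof.* Let $\theta=\Delta\sum\pm v_{ij}$, with independent uniform signs on the tested coordinates. Fix such a coordinate $(i,j)$ and a round $t$ in its stage. Let $\theta'$ be $\theta$ with that sign flipped.

Before the stage, (1) holds with $z=0$. Lemma A.2 therefore gives
$$\mathbb P_\theta(A_t^i,\text{ wrong sign})+\mathbb P_{\theta'}(A_t^i,\text{ wrong sign})\ge\mathbb P_\theta(A_t^i)-\tfrac1{16}.$$
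Also, $\mathbb P_\theta(A_t^i)$ is at least a quarter of the probability that the stage has no update. Its average over tested coordinates and their rounds is thus at least $1/8$.

So the average error probability is at least $1/32$. There are $nP$ such decisions, and each error adds $2\Delta/\sqrt{Nk}$ to the logit gap. ∎

**Lemma A.4.** *Take $B>M$ disjoint stages and put $p=1-M/B$. Stage $b$ has length $n_b$ and tests one coordinate $(i,j)$ at scale $z_b\le1$, meaning that slot $i$ has menu $\{\pm z_be_j/\sqrt N\}$. Let $J_b\ge N$ be an upper bound on $N\sum_t\mathbb E_0(x_t^\top v_{ij})^2$, summed over the rounds before the stage. Then some $\theta$ with $\|\theta\|\le1$ has*
$$R(T)\ge cp^2\min_b n_bz_b/\sqrt{J_b}.$$

*Proof.* Under $\theta=0$, some stage $b$ has no update with probability at least $p$. So $\mathbb P_0(A_t^i)\ge p/4$ throughout that stage.

Let $\theta_\pm=\pm\Delta v_{ij}$ with $\Delta=\frac p4\sqrt{N/J_b}$. By Lemma A.2, passing from $0$ to $\theta_\pm$ changes the relevant probabilities by at most $p/16$. The two error probabilities therefore sum to at least $p/8$ in each round of the stage. Each error has logit gap $2\Delta z_b/\sqrt N$. ∎

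## Appendix B: Regret Analysis for `Pair-SlateGLinCB`

### B.1 Notations

Every maximum likelihood estimate is computed at a time $\tau\ge T^{1/3}$. By the hypothesis on $T$, we may assume that $\tau$ exceeds any fixed polynomial in $N,d,S,\kappa,1/\phi$. We say "for large $\tau$" when we use this.

Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the item sets of round $t$. Within an epoch, put
$$\delta=\theta-\bar\theta,\qquad\lambda=\phi\tau\ge1,\qquad\Psi_i=\lambda\|\delta^i\|^2+4d\ell .$$

### B.2 Proof of Theorem 4.1

A greedy round has regret at most $\|\bar\theta_\tau-\theta\|/2$. By Lemma B.1, its expectation is at most $CNd\sqrt{Q_\phi\ell/\tau}$. Whenever $t_k>t_{k+1}$, we have $t_k/\sqrt{t_{k+1}}\le4\sqrt{T'}\,2^{-k/2}$. Since $t_{L_T}=\lceil T^{1/3}\rceil$, the warm-up costs at most
$$\lceil T^{1/3}\rceil+CNd\sqrt{Q_\phi\ell T'}.$$
This is within the claimed bound for both schedules, because $1/m\le\psi(m)$.

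(a) Rounding $m$ changes the claimed bound by at most a constant factor. Each epoch has $n\le\tau$, and $\psi(k_j)\le2^{j/4}\psi(m)$. By Lemma B.3, epoch $j$ costs at most
$$CNd\ell\sqrt T\,2^{-j/2}\big(1+2^{j/4}\sqrt{Q_\phi}\,\psi(m)\big).$$
These costs are summable in $j$. The epochs use at most $\sum_jk_j\le5.3m+2\log_2m\le7m$ updates.

(b) The single epoch has $n\le Q_\phi\tau$, so Lemma B.3 bounds its regret. Between consecutive updates, $\prod_i\det V^i$ more than doubles. By (3) below, the epoch has at most $1+3Nd\ell$ updates. ∎

### B.3 Supporting Lemmas for Theorem 4.1

**Lemma B.1.** *For large $\tau$,*
$$\mathbb P\big(\|\bar\theta_\tau-\theta\|>\tau^{-2/5}\big)\le\tau^{-4}\qquad\text{and}\qquad\mathbb E\|\bar\theta_\tau-\theta\|^2\le\frac{CNd\ell}{\phi\tau}.$$

*Proof.* Define
$$U_t=\sum_{t'\le t}\big(r_{t'}-\mu(x_{t'}^\top\theta)\big)x_{t'},\qquad H_t=\sum_{t'\le t}\dot\mu(x_{t'}^\top\theta)x_{t'}x_{t'}^\top.$$
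Apply Azuma's inequality to each entry. With probability at least $1-\tau^{-4}$, both $U_\tau$ and the martingale part of $H_\tau$ have norm at most $CNd\sqrt{\tau\log(2Nd\tau)}$. On this event, (F) gives $H_\tau\succeq\phi\tau I/2$ for large $\tau$.

Put $\delta=\theta-\bar\theta_\tau$. First-order optimality and the mean value theorem give
$$\sum_{t\le\tau}\dot\mu(\nu_t)(x_t^\top\delta)^2\le|U_\tau^\top\delta|,$$
where $\nu_t$ lies between $x_t^\top\theta$ and $x_t^\top\bar\theta_\tau$. The left side is at least $\|\delta\|_{H_\tau}^2/\kappa$. Hence $\|\delta\|\le2\kappa\|U_\tau\|/(\phi\tau)\le\tau^{-2/5}$.

Since $|\ddot\mu|\le\dot\mu$, the left side is then at least $\|\delta\|_{H_\tau}^2/e$. Writing $W_t=\phi\tau I+H_t$, we have $W_\tau\preceq3H_\tau$, and so
$$\|\delta\|^2\le C\|U_\tau\|^2_{W_\tau^{-1}}/(\phi\tau).$$

Given $\mathcal F_{t-1}$ and $x_t$, the expected increment of $\|U_t\|^2_{W_t^{-1}}$ is at most
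$$\dot\mu(x_t^\top\theta)\|x_t\|^2_{W_t^{-1}}\le\log(\det W_t/\det W_{t-1}).$$
Thus $\mathbb E\|U_\tau\|^2_{W_\tau^{-1}}\le Nd\log(1+Q_\phi/4)\le Nd\ell$. The failure event adds at most $4S^2\tau^{-4}$ to the mean squared error. ∎

The next lemma is the main step. It bounds the *total* squared movement of the estimate that we would hold if we updated in every round.

**Lemma B.2.** *Consider an epoch with $n\le Q_\phi\tau$. Condition on $\mathcal F_\tau$ and suppose $\|\delta\|\le\varepsilon$. Fix a slot $i$. Let $V_t$ be its matrix at the start of round $t$, and let $\hat\theta_t^i$ be the estimate that an update just before that round would produce. Then $\hat\theta_t^i-\theta^i=\eta_t+f_t$, where $\|f_t\|\le n^{-1/2}$ and*
$$\mathbb E\max_t\|\eta_t\|_{V_t}^2\le5\Psi_i .$$
*Moreover, for any deterministic disjoint intervals $[b_j,b_j')$ in the epoch,*
$$\sum_j\mathbb E\|\eta_{b'_j}-\eta_{b_j}\|^2\le5\Psi_i/\lambda .$$

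*Proof.* **Linearization.** For any slate $x$ of surviving items, both $x^\top\theta$ and $x^\top\bar\theta$ are within $3\sqrt N\varepsilon\le1/3$ of $\bar x_t^\top\bar\theta$. On this range,
$$\dot\mu\le1.4\,w_t\qquad\text{and}\qquad|\dot\mu-w_t|\le\sqrt N\varepsilon. \tag{2}$$
Write $g_t=g_t^i$. Both $w_t$ and $g_t$ are $\mathcal G_t$-measurable, and the signs are independent. So (2) gives
$$\xi_t^i\big(r_t-\mu(x_t^\top\bar\theta)\big)=w_tg_t^\top\delta^i+\beta_t+\zeta_t,$$
where $|\beta_t|\le\sqrt N\varepsilon^2$, $\ \mathbb E[\zeta_t\mid\mathcal G_t]=0$ and $\mathbb E[\zeta_t^2\mid\mathcal G_t]\le2w_t$. The decomposition holds with
$$\eta_t=V_t^{-1}\Big(-\lambda\delta^i+\sum_{\tau<t'<t}g_{t'}\zeta_{t'}\Big),\qquad f_t=V_t^{-1}\sum_{\tau<t'<t}g_{t'}\beta_{t'} .$$
For large $\tau$, we have $\|f_t\|\le n\varepsilon^2/\lambda\le Q_\phi\tau^{-4/5}/\phi\le n^{-1/2}$.

**Potential.** Put $a_t=w_t\|g_t\|^2_{V_t^{-1}}\le1$. Then
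$$\sum_t\log(1+a_t)=\log\det(V_{\tau+n+1}/\lambda)\le d\log(1+Q_\phi^2/4)\le2d\ell. \tag{3}$$
The Sherman–Morrison formula gives the classical least-squares recursion (cf. [17]):
$$\|\eta_{t+1}\|^2_{V_{t+1}}=\|\eta_t\|^2_{V_t}-\frac{w_t(g_t^\top\eta_t)^2}{1+a_t}+\frac{2\zeta_tg_t^\top\eta_t}{1+a_t}+\zeta_t^2\|g_t\|^2_{V_{t+1}^{-1}} .$$
The last term has conditional mean at most $2\log(1+a_t)$. Summing and using (3) gives
$$\mathbb E\sum_tw_t(g_t^\top\eta_t)^2\le2\Psi_i. \tag{4}$$
By (4), the terms linear in $\zeta_t$ form a martingale with variance at most $16\Psi_i$. By Doob's inequality, its expected maximum is at most $8\sqrt{\Psi_i}\le4\Psi_i$. The initial value and the $\zeta_t^2$ terms contribute at most $\Psi_i$. This proves the first bound.

**Movement.** Let $h_t=\sqrt{w_t}\,V_{t+1}^{-1}g_t$. Since $V_t^{-1}-V_{t+1}^{-1}=(1+a_t)h_th_t^\top$, we have $\sum_th_th_t^\top\preceq I/\lambda$. Also,
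$$\eta_{t+1}-\eta_t=h_t\,\zeta_t/\sqrt{w_t}\;-\;h_t\sqrt{w_t}\,g_t^\top\eta_t .$$
Sum this identity over each interval.

The first terms are martingale differences. Their second moments add up to at most $2\,\mathbb E\sum_t\|h_t\|^2\le2d/\lambda$.

On each interval, the sum of the second terms has squared norm at most $\lambda^{-1}\sum w_t(g_t^\top\eta_t)^2$, with the sum taken over that interval. By (4), these add up to at most $2\Psi_i/\lambda$ in expectation.

The total is at most $(4d+4\Psi_i)/\lambda\le5\Psi_i/\lambda$. ∎

**Lemma B.3.** *A rarely-switching epoch with $n\le Q_\phi\tau$ has regret at most $CNd\ell\sqrt n$. An epoch with $n\le\tau$ that updates every $\lceil n/k\rceil$ rounds has regret at most $CNd\ell\sqrt n\,\big(1+\sqrt{Q_\phi}\,\psi(k)\big)$.*

*Proof.* By Lemma B.1, the event $\|\delta\|>\varepsilon$ costs at most $n\tau^{-4}\le1$. Condition on $\mathcal F_\tau$ outside this event. The best item $z=x^i_{t,\star}$ of each slot then survives Step 1. By (2), the regret of round $t$ given $\mathcal G_t$ is at most
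$$2w_t\sum_i(x_{t,\star}^i-\bar x_t^i)^\top\theta^i.$$

Fix a slot. The pair $(u,v)$ scores at least as much as $(z,u)$ and $(z,v)$. Adding these two comparisons gives
$$(2z-u-v)^\top\hat\theta^i\le\sqrt n\,\big(2\|u-v\|_{V_t^{-1}}^2-\|z-u\|_{V_t^{-1}}^2-\|z-v\|_{V_t^{-1}}^2\big).$$
Take any decomposition $\hat\theta^i-\theta^i=\eta+f$. Apply $|y^\top\eta|\le\sqrt n\|y\|_{V_t^{-1}}^2+\|\eta\|_{V_t}^2/(4\sqrt n)$ to $y=z-u$ and $y=z-v$. This yields
$$(z-\bar x_t^i)^\top\theta^i\le4\sqrt n\,\|g_t\|^2_{V_t^{-1}}+\frac{\|\eta\|^2_{V_t}}{4\sqrt n}+\frac{2\|f\|}{\sqrt N}. \tag{5}$$

Let $b(t)$ be the first round after the latest update, so that $\hat\theta^i=\hat\theta^i_{b(t)}$. Call $t$ *stale* if $\det V_t>2\det V_{b(t)}$.

- If $t$ is not stale, then $V_t\preceq2V_{b(t)}$. Use (5) with $\eta=\eta_{b(t)}$ and $f=f_{b(t)}$.
- If $t$ is stale, use (5) with $\eta=\eta_t$ and $f=f_{b(t)}+\eta_{b(t)}-\eta_t$.

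By (3), $\sum_ta_t\le4d\ell$. With Lemma B.2, the slot therefore contributes at most
$$C\sqrt n\,\Psi_i+\frac1{\sqrt N}\,\mathbb E\sum_{t\text{ stale}}\|\eta_t-\eta_{b(t)}\|. \tag{6}$$
Lemma B.1 gives $\mathbb E\sum_i\Psi_i\le CNd\ell$. A rarely-switching epoch has no stale rounds, which proves the first claim.

For the second claim, put $n'=\lceil n/k\rceil$. If $k>n$, no round is stale, so assume $n'\le2n/k$. Each batch containing a stale round doubles $\det V_t$. By (3), at most $n'\min\{k,3d\ell\}$ rounds are stale.

Applying Lemma B.2 once for each offset within a batch gives
$$\sum_t\mathbb E\|\eta_t-\eta_{b(t)}\|^2\le5n'\Psi_i/\lambda.$$
Now apply Cauchy–Schwarz over rounds and then over slots. The last terms of (6) sum, in expectation, to at most
$$Cn'\sqrt{\min\{k,d\ell\}}\,\sqrt{\frac{Nd\ell}{\phi\tau}}\le CNd\ell\sqrt n\,\sqrt{Q_\phi}\,\psi(k).\qquad∎$$

## Appendix C: Fisher Information under Diversity

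*Proof of Lemma 4.1.* Condition on $\mathcal F_{t-1}$ and fix a unit vector $v\in\mathbb R^{Nd}$. Put
$$Y_i={v^i}^\top x_t^i,\qquad Z_i={\theta^i}^\top x_t^i,\qquad a_i=\|\theta^i\|/\sqrt N.$$
The pairs $(Y_i,Z_i)$ are independent and centered. They satisfy $|Z_i|\le a_i$, $\sum_ia_i^2\le s^2$ and $\sum_i\mathbb EY_i^2\ge\rho$. Let $Y$ and $Z$ be their sums. Since $\dot\mu(z)\ge\dot\mu(0)e^{-|z|}$, it suffices to bound $\mathbb E[e^{-|Z|}Y^2]$ from below.

**Grouping.** For a set $G$ of slots, let $Y_G$ and $Z_G$ be the sums over $G$, and let $a_G^2=\sum_{i\in G}a_i^2$. Put each slot with $a_i>1$ in its own group. Add the other slots one at a time to a current group, closing it once $a_G^2>1$.

There are at most $1+s^2$ groups, and each is a singleton or has $a_G^2\le2$. Choose a group $G$ with $\mathbb EY_G^2\ge\rho/(1+s^2)$.

**Resampling.** Redraw the slots in $G$ independently, and mark the new values with primes. Put $D=Y_G-Y_G'$ and $W=\max\{|Z_G|,|Z_G'|\}$. Since $Y^2+Y'^2\ge D^2/2$, independence and Jensen's inequality give
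$$\mathbb E[e^{-|Z|}Y^2]\ge\tfrac14\,\mathbb E[e^{-|Z-Z_G|}]\;\mathbb E[e^{-W}D^2]\ge\tfrac14\,e^{-\sqrt{s^2-a_G^2}}\;\mathbb E[e^{-W}D^2].$$

If $G$ is a singleton, then $W\le a_G$. Otherwise, expand over $i,j\in G$:
$$\mathbb E[Z_G^2Y_G^2]=\sum_i\mathbb E[Z_i^2Y_i^2]+\sum_{i\ne j}\big(\mathbb EZ_i^2\,\mathbb EY_j^2+2\,\mathbb E[Z_iY_i]\,\mathbb E[Z_jY_j]\big)\le3a_G^2\,\mathbb EY_G^2 .$$
Hence $\mathbb E[W^2D^2]\le2\,\mathbb E[Z_G^2D^2]\le4a_G^2\,\mathbb ED^2$. Jensen's inequality under the measure weighted by $D^2$ then gives $\mathbb E[e^{-W}D^2]\ge e^{-2a_G}\,\mathbb ED^2$.

In both cases, $\mathbb E[e^{-W}D^2]\ge2e^{-\sqrt2-a_G}\,\mathbb EY_G^2$. Finally, $a_G+\sqrt{s^2-a_G^2}\le\sqrt2s$ and $e^{-\sqrt2}/2\ge1/9$. Therefore
$$\mathbb E[e^{-|Z|}Y^2]\ge\frac{\rho\,e^{-\sqrt2s}}{9(1+s^2)}.\qquad∎$$
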